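# A SHORT PROOF OF THE RISK BOUND FOR ρ-ESTIMATORS OF A DENSITY, A HAZARD RATE, AND A TRANSITION INTENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sart proved a non-asymptotic Hellinger risk bound for ρ-estimators that holds in density estimation, in hazard rate estimation under censoring, and for the transition intensity of a Markov process. We give an elementary, self-contained proof. Each test function is written as an average of step functions, and each step function is compared with one that only jumps at a few observations. The bound then follows from Markov's inequality applied to a single random variable. No Vapnik–Chervonenkis theory, bracketing, chaining or peeling is needed. The argument also removes a logarithm from the deviation term and confirms a conjecture of Sart on piecewise constant models.

*2020 Mathematics Subject Classification.* 62G07, 62G35, 62N02, 62M05.

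*Key words and phrases.* ρ-estimator, censored data, sample compression, randomized rounding.

## 1. Introduction

**1.1. Statistical settings.** We consider the three estimation problems of [Sar17]. In each of them, $s$ is the unknown function and the data consist of $n$ independent copies of one observation.

**Framework 1** (Density). *The observation is a real random variable $X$ with Lebesgue density $s$.*

**Framework 2** (Hazard rate). *The observation is $(X,D)=(\min\{T,C\},1_{T\le C})$, where $T,C\ge0$ are independent and $T$ has a density $q$. The target is $s(t)=q(t)/\mathbb P(T\ge t)$.*

**Framework 3** (Transition intensity). *The observation is a càdlàg, possibly inhomogeneous, Markov process $(X_t)_{t\ge0}$ on $\{0,1,\dots,m\}$, for which $0$ is absorbing. The law of $T_{1,0}=\inf\{t>0:X_{t-}=1,\ X_t=0\}\in(0,\infty]$, restricted to $\mathbb R$, has a density $q$. The target is $s(t)=q(t)/\mathbb P(X_{t-}=1)$, for $t>0$.*

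We set $s=0$ wherever these formulas leave it undefined; this has no effect on the loss. In framework 3, [Sar17] also assumes that two jumps in a short interval are unlikely. We do not need this assumption.

**1.2. On the existing proofs.** The ρ-estimators were introduced in [BBS17], building on the tests of [Bar11], and were developed in [BB16, BB18]. Their analysis has two parts: a short deterministic comparison, and a uniform bound on an empirical process. Most of the work lies in the second part. For shape-constrained densities, [BB16] relies on the bounds of [Bar16] for weak VC-major classes. The account of density estimation in [Ler19] expresses the risk through a local Rademacher complexity, which then has to be bounded.

In frameworks 2 and 3, the centering and the variance of the process are random and unbounded. Theorem 4 of [Sar17], the main result of that paper, covers all three frameworks. Its proof controls the counting measure through the Vapnik–Chervonenkis relative deviation inequalities and Sauer's lemma. It controls the random centering separately, through moment bounds of all orders, a construction of brackets, the chaining inequality of [Mas07, Corollary 6.9] and a peeling argument. The two estimates are then recombined and integrated over level sets. Our numbering and comparisons refer to the July 2017 version of [Sar17].

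Other routes to Hellinger bounds have been proposed recently, through minimum-distance estimators [CL26] and PAC-Bayesian bounds for ρ-posteriors [KA26]. They concern different estimators.

**1.3. A shorter argument.** We never separate the counting measure from its centering. The proof has three steps.

1. For a fixed function, the exponential of the process minus its variance term has expectation at most one.
2. For a step function, this exponential is dominated by that of a step function whose breakpoints are a few of the observations. Conditioning on them brings us back to the first step.
3. A function whose level sets are unions of few intervals is an exact average of step functions with few breakpoints and comparable variance.

Each step has antecedents. The first is the classical exponential martingale of a counting process; see [Bre81], and [vdG95] for its use in Hellinger bounds. The second adapts the sample compression argument of [LW86, FW95], of which a variance-sensitive version appears in [MP09]. The third is unbiased rounding to powers of two, known in distributed optimization as natural compression [HHH+19]. It amounts to grouping by dyadic scales the level set representation used in [Bar16, Sar17]. What we contribute is the combination of these steps, which replaces the empirical process theory. The deterministic comparison is that of [BBS17, BB18, Sar17], and we prove it again for completeness.

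**1.4. Organization of the paper.** Section 2 recalls the estimator. Section 3 states the exponential inequality and the risk bounds. Section 4 contains all the proofs, which use none of the results cited above.

## 2. The ρ-estimation method

**2.1. Statistical setting and notations.** We attach to the $i$-th observation a point $Y_i\in\mathbb R\cup\{\infty\}$ and a function $V_i:\mathbb R\to\{0,1\}$:

| Framework | $Y_i$ | $V_i(t)$ |
|---|---|---|
| 1 | $X_i$ | $1$ |
| 2 | $X_i$ if $D_i=1$, and $\infty$ otherwise | $1_{0<t\le X_i}$ |
| 3 | $T^{(i)}_{1,0}$ | $1_{t>0,\ X^{(i)}_{t-}=1}$ |

Functions on $\mathbb R$ are given the value $0$ at $\infty$. For Borel sets $A\subset\mathbb R$, let
$$N(A)=\frac1n\sum_{i=1}^n1_A(Y_i),\qquad M(A)=\frac1n\sum_{i=1}^n\int_AV_i(t)\,dt .$$
The loss is
$$h^2(f,g)=\frac12\int\big(\sqrt f-\sqrt g\big)^2dM .$$
In frameworks 2 and 3, $s\,\mathbb E[V_1]\le q$. Thus $\mathbb E\int s\,dM\le1$ in all three frameworks, and we discard the null event on which $\int s\,dM=\infty$. For a bounded Borel function $\varphi$, put
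$$Z(\varphi)=\int\varphi\,dN-\int\varphi s\,dM,\qquad v(\varphi)=\int\varphi^2s\,dM .$$

We write $\log_+x=\max\{\log x,1\}$, and $\mathbb P^\star,\mathbb E^\star$ for outer probability and expectation. A *step function with at most $k$ breakpoints* is a function that is constant on each connected component of the complement of a set of at most $k$ points.

**2.2. The procedure.** Let $\mathcal S$ be the set of non-negative Borel functions that are Lebesgue integrable (locally integrable in framework 2). They are all $M$-integrable. Let $\psi(x)=(\sqrt x-1)/(\sqrt x+1)$, an increasing bijection from $[0,\infty]$ onto $[-1,1]$. With the conventions $0/0=1$ and $x/0=\infty$ for $x>0$, define
$$T(f,g)=\int\psi(g/f)\,dN-\frac14\int(g-f)\,dM\qquad(f,g\in\mathcal S).$$
Note that $T(g,f)=-T(f,g)$. Given a model $S\subset\mathcal S$, put $\gamma(f)=\sup_{g\in S}T(f,g)$. A *ρ-estimator* is any $\hat s\in S$ such that
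$$\gamma(\hat s)\le\inf_{f\in S}\gamma(f)+1/n .$$

The following lemma, a variant of Lemmas 1 and 3 of [Sar17], links $T$ to the loss.

**Lemma 1.** *For $f,g\in\mathcal S$ and $\varphi=\psi(g/f)$,*
$$T(f,g)\le3h^2(s,f)-\tfrac13h^2(s,g)+Z(\varphi),\qquad v(\varphi)\le2h^2(s,f)+2h^2(s,g).$$

## 3. Risk bounds of ρ-estimators

**3.1. An exponential inequality.** A single random variable controls all the deviations we need.

**Theorem 1.** *There is a random variable $\zeta\ge0$ satisfying*
$$\mathbb P(\zeta\ge\xi)\le e^{-n\xi}\quad\text{for all }\xi>0\tag{1}$$
*such that, almost surely, the following holds for all $d\ge1$ and all Borel functions $\varphi:\mathbb R\to[-1,1]$. If $\{\varphi>t\}$ has at most $d$ boundary points for almost every $t\in\mathbb R$, then*
$$Z(\varphi)\le4v(\varphi)+1100\,\frac dn\log_+^2\Big(\frac nd\Big)+4\zeta.\tag{2}$$
*If $\varphi$ is a step function with at most $d$ breakpoints, then (2) holds with $\log_+$ in place of $\log_+^2$.*

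**3.2. Assumption on models.** The hypothesis is that of Theorem 4 of [Sar17].

**Assumption 1.** *There are a non-empty subset $\bar S\subset S$ and numbers $d_S(f)\ge1$ such that $\{g>tf\}$ is a union of at most $d_S(f)$ intervals whenever $f\in\bar S$, $g\in S$ and $t>0$.*

Piecewise polynomial and piecewise monotone models are examples; see [Sar17, Section 3.2].

**3.3. Main theorem.** Write $\vartheta(d)=(d/n)\log_+^2(n/d)$.

**Theorem 2.** *There is a universal constant $c$ such that, in each framework and under Assumption 1, every ρ-estimator $\hat s$ on $S$ satisfies almost surely*
$$h^2(s,\hat s)\le\inf_{f\in\bar S}\big\{38h^2(s,f)+c\,\vartheta(d_S(f))\big\}+c\,\zeta.\tag{3}$$
*Consequently, for all $\xi>0$,*
$$\mathbb P^\star\Big[h^2(s,\hat s)\ge\inf_{f\in\bar S}\big\{38h^2(s,f)+c\,\vartheta(d_S(f))+c\,\xi\big\}\Big]\le e^{-n\xi},\tag{4}$$
*and*
$$\mathbb E^\star\big[h^2(s,\hat s)\big]\le\inf_{f\in\bar S}\big\{38\,\mathbb E[h^2(s,f)]+2c\,\vartheta(d_S(f))\big\}.\tag{5}$$

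*Remark 1.* Theorem 4 of [Sar17] consists of (5) and of (4) with the larger term $\xi\log_+(1/\xi)$ in place of $\xi$ inside the infimum, for unspecified universal constants. It is therefore contained in Theorem 2.

*Remark 2.* The proof of (3) is pathwise, and neither $\zeta$ nor the exceptional null set depends on $S$. Hence (3) and (4) remain true for data-dependent models, such as those of [Sar17, Section 4.1].

*Remark 3.* The argument uses the order of the real line. We do not claim the bounds of [Bar16] or [Sar17, Corollary 1] for general Vapnik–Chervonenkis classes, which Theorem 2 does not require.

**3.4. An illustration: piecewise constant models.** Let $\mathcal P_{\ell,0}$ be the set of functions $\sum_{j=1}^\ell a_j1_{J_j}$, where $a_j\ge0$ and the $J_j$ are bounded intervals. Section 3.4 of [Sar17] obtains the estimation term $(\ell/n)\log_+^2(n/\ell)$ for this model. It notes that one logarithm suffices in framework 1, by [BBS17], and conjectures that the exponent can also be lowered in frameworks 2 and 3. The last assertion of Theorem 1 confirms this.

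**Corollary 1.** *In each framework, every ρ-estimator on $\mathcal P_{\ell,0}$ satisfies, for a universal constant $c'$,*
$$\mathbb E^\star\big[h^2(s,\hat s)\big]\le38\,\mathbb E^\star\Big[\inf_{f\in\mathcal P_{\ell,0}}h^2(s,f)\Big]+c'\,\frac\ell n\log_+\Big(\frac n\ell\Big).$$

## 4. Proofs

**4.1. Proof of Lemma 1.** Put $\alpha=\sqrt s-\sqrt f$, $\beta=\sqrt s-\sqrt g$ and $r=(\sqrt f+\sqrt g)/2$. Let
$$x=\sqrt s-r=\frac{\alpha+\beta}2,\qquad y=r\varphi=\frac{\alpha-\beta}2 .$$
We have $(g-f)/4=r^2\varphi$, $|\varphi|\le1$ and $x^2\le\alpha^2+\beta^2/3$. Therefore, pointwise,
$$\varphi s-\frac{g-f}4=\varphi x^2+2xy\le x^2+\frac{\alpha^2-\beta^2}2\le\frac32\alpha^2-\frac16\beta^2,$$
$$\varphi^2s=(\varphi x+y)^2\le2x^2+2y^2=\alpha^2+\beta^2 .$$
Integrate both inequalities with respect to $M$. □

**4.2. Proof of Theorem 1.** For an integer $K\ge1$, let $G_K=\{0\}\cup\{\pm2^{-j}:0\le j\le K\}$. The next lemma, proved in Section 4.3, treats step functions with values in this grid.

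**Lemma 2.** *There is a random variable $\zeta\ge0$ satisfying (1) such that, almost surely, for all integers $K\ge1$, all $k\ge1$ and all $G_K$-valued step functions $\varphi$ with at most $k$ breakpoints,*
$$Z(\varphi)\le v(\varphi)+\delta,\qquad\text{where }\ \delta=\frac{17kK}n+e^{-K}+\zeta .$$

Let $\varphi$ and $d$ be as in Theorem 1, and take $K=\lceil\log_+(n/d)\rceil$. For $\theta\in(0,1)$, define
$$\varphi_\theta=-1+\sum_{(a,b)}(b-a)\,1_{\{\varphi>a+\theta(b-a)\}},$$
where the sum runs over the $2K+2$ pairs $a<b$ of consecutive points of $G_K$. At a point where $a\le\varphi\le b$, the function $\varphi_\theta$ equals $b$ if $\theta<(\varphi-a)/(b-a)$, and $a$ otherwise. Either $a$ and $b$ differ by a factor of two, or both lie in $[-2^{-K},2^{-K}]$. Hence
$$\int_0^1\varphi_\theta\,d\theta=\varphi,\qquad\varphi_\theta^2\le4\varphi^2+4^{-K}.$$

For almost every $\theta$, the function $\varphi_\theta$ is a $G_K$-valued step function with at most $(2K+2)d\le4Kd$ breakpoints. Fubini's theorem and Lemma 2 with $k=4Kd$ give
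$$Z(\varphi)=\int_0^1Z(\varphi_\theta)\,d\theta\le4v(\varphi)+4^{-K}\int s\,dM+\delta .$$
Applied to the constant function $-1/2$, Lemma 2 gives $\int s\,dM\le2N(\mathbb R)+4\delta\le2+4\delta$. Since $4^{-K}\le\min\{\delta,1/4\}$, we obtain
$$Z(\varphi)\le4v(\varphi)+4\delta .$$
Finally, $e^{-K}\le d/n$ and $K\le2\log_+(n/d)$. Thus $\delta\le273\,\vartheta(d)+\zeta$, which proves (2).

If $\varphi$ is a step function with at most $d$ breakpoints, so is $\varphi_\theta$. We may then take $k=d$, for which $\delta\le35(d/n)\log_+(n/d)+\zeta$. □

**4.3. Proof of Lemma 2.** For a Borel function $\varphi:\mathbb R\to[-1,1]$, set
$$L_i(\varphi)=\exp\Big(\varphi(Y_i)-\int(\varphi+\varphi^2)sV_i\,dt\Big),\qquad L(\varphi)=\prod_{i=1}^nL_i(\varphi)=e^{n(Z(\varphi)-v(\varphi))}.$$
The following lemma is proved in Section 4.4.

**Lemma 3.** *For every deterministic Borel function $\varphi:\mathbb R\to[-1,1]$, we have $\mathbb E[L_i(\varphi)]\le1$.*

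Let $I\subset\{1,\dots,n\}$. The finite points $Y_i$, $i\in I$, cut $\mathbb R$ into at most $2|I|+1$ *cells*, namely these points and the open intervals they delimit. For $a\in G_K^{2|I|+1}$, let $\varphi_{I,a}$ be the function equal to $a_j$ on the $j$-th cell from the left. Unused coordinates of $a$ are ignored.

*Reduction to the functions $\varphi_{I,a}$.* Let $\varphi$ be a $G_K$-valued step function with at most $k$ breakpoints. For each breakpoint $z$, put in $I$ an index of the largest $Y_i\le z$ and an index of the smallest finite $Y_i\ge z$, when they exist. Then $|I|\le2k$. An open cell that contains a breakpoint contains none of $Y_1,\dots,Y_n$, and $\varphi$ is constant on every other cell.

On the open cells that contain a breakpoint, replace $\varphi$ by $-1/2$, the minimizer of $y\mapsto y+y^2$. This changes no value $\varphi(Y_i)$ and does not increase $\varphi+\varphi^2$. Hence
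$$L(\varphi)\le L(\varphi_{I,a})\quad\text{for some }I\text{ with }|I|\le2k\text{ and some }a\in G_K^{2|I|+1}.\tag{6}$$

*The expectation for fixed $(I,a)$.* For $i\in I$, the inequality $y+y^2\ge-1/4$ gives
$$L_i(\varphi_{I,a})\le\exp\Big(1+\frac14\int sV_i\,dt\Big)\le e^{3/2}L_i(-1/2).$$
Conditionally on the observations indexed by $I$, the function $\varphi_{I,a}$ is fixed. The factors $L_i(\varphi_{I,a})$, $i\notin I$, are then independent, with expectation at most one by Lemma 3. Using that lemma again,
$$\mathbb E[L(\varphi_{I,a})]\le\prod_{i\in I}e^{3/2}\,\mathbb E[L_i(-1/2)]\le e^{2K|I|}.\tag{7}$$

*Summation.* Define
$$U=\sum_{K\ge1}\ \sum_{I\subset\{1,\dots,n\}}\ \sum_{a\in G_K^{2|I|+1}}\exp\big(-7K|I|-3K-ne^{-K}\big)\,L(\varphi_{I,a}).$$
From (7) and $|G_K|=2K+3\le e^{2K}$, we get
$$\mathbb E[U]\le\sum_{K\ge1}e^{-K-ne^{-K}}\sum_Ie^{-K|I|}=\sum_{K\ge1}e^{-K-ne^{-K}}\big(1+e^{-K}\big)^n\le\sum_{K\ge1}e^{-K}\le1 .$$
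By Markov's inequality, $\zeta=n^{-1}\log\max\{U,1\}$ satisfies (1). Each term of $U$ is at most $e^{n\zeta}$, so (6) yields
$$n\big(Z(\varphi)-v(\varphi)\big)\le14kK+3K+ne^{-K}+n\zeta\le n\delta .\qquad\square$$

**4.4. Proof of Lemma 3.** We drop the index $i$ and put $u=e^\varphi-1$. Since $u\le\varphi+\varphi^2$, it suffices to show that
$$\mathbb E\Big[(1+u(Y))\exp\Big(-\int usV\,dt\Big)\Big]\le1.\tag{8}$$

*Framework 1.* The left-hand side equals $(1+x)e^{-x}\le1$, where $x=\int us\,dt$.

*Framework 3.* Let $p(t)=\mathbb P(X_{t-}=1)$. We first check that $Y$ almost surely avoids $H=\{t>0:p(t)=0\}$. Almost surely, $V$ vanishes on a fixed countable dense subset of $H$. If $Y<\infty$, then $V=1$ on some interval $(Y-\eta,Y)$, which therefore misses $H$. Only countably many points of $H$ are isolated from the left, and $Y$ has no atom in $\mathbb R$. Thus $Y\notin H$ almost surely.

Next, let $W$ be a bounded continuous process adapted to the natural filtration of $X$. We claim that
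$$\mathbb E[u(Y)W_Y]=\mathbb E\int_0^\infty u(t)W_t\,s(t)V(t)\,dt,\tag{9}$$
where products containing the factor $u(Y)$ are zero when $Y=\infty$.

Let $\pi_j(t)$ be the largest multiple of $1/j$ strictly below $t$. Let $w(a)=\mathbb E[W_a\mid X_a=1]$, with $w(a)=0$ if $\mathbb P(X_a=1)=0$. Since $0$ is absorbing, $Y$ is determined on $\{X_a=1\}$ by the path after time $a$. The Markov property gives
$$\mathbb E\big[u(Y)1_{\pi_j(Y)=a,\ X_a=1}\,W_a\big]=\mathbb E\big[u(Y)1_{\pi_j(Y)=a,\ X_a=1}\,w(a)\big].$$
Sum over $a\in\{0,1/j,2/j,\dots\}$ and let $j\to\infty$. On $\{Y<\infty\}$, we have $X_{\pi_j(Y)}=1$ for large $j$, and $W_{\pi_j(Y)}\to W_Y$. Moreover, $w(\pi_j(t))\to\mathbb E[W_tV(t)]/p(t)$ whenever $p(t)>0$. By dominated convergence,
$$\mathbb E[u(Y)W_Y]=\int_{\{p>0\}}u(t)\,\frac{\mathbb E[W_tV(t)]}{p(t)}\,q(t)\,dt,$$
which is (9).

Now take $W_t=\exp(-\int_0^tusV)$. This process is constant after $Y$, so
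$$(1+u(Y))W_\infty=W_\infty+u(Y)W_Y=1-\int_0^\infty uWsV\,dt+u(Y)W_Y .$$
If $u$ vanishes outside $B_j=\{t\le j:s(t)\le j\}$, then $W$ is bounded, and (9) shows that the right-hand side has expectation one. In general, apply this to $u1_{B_j}$ and let $j\to\infty$. Since $\int sV\,dt<\infty$ almost surely, Fatou's lemma gives (8).

*Framework 2.* Consider the process that is in state $1$ before time $X$ and, from time $X$ on, in state $0$ if $D=1$ and in state $2$ otherwise. It is Markov, since state $1$ determines the past and the other two states determine the future. Its transition time $T_{1,0}$ equals $Y$ almost surely and has density $q(t)\mathbb P(C\ge t)$, while $p(t)=\mathbb P(T\ge t)\mathbb P(C\ge t)$. Its transition intensity is therefore $s$ on $\{p>0\}$. Almost surely, $V=0$ almost everywhere on $\{p=0\}$. So (8) follows from framework 3. □

**4.5. Proof of Theorem 2.** Let $f\in\bar S$, $g\in S$, $d=d_S(f)$ and $\varphi=\psi(g/f)$. For $t\in(-1,1)$ and $\tau=\psi^{-1}(t)$, the conventions on ratios give
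$$\{\varphi>t\}=\begin{cases}\{g>\tau f\}&\text{if }\tau\ge1,\\ \{g>\tau f\}\cup\{f=0\}&\text{if }\tau<1.\end{cases}$$
The set $\{f=0\}$ is the complement of $\{f>f/2\}$, to which Assumption 1 applies because $f\in S$. Hence $\{\varphi>t\}$ has at most $4d$ boundary points. For $|t|>1$, it has none.

Apply Theorem 1 to $\varphi/48$. Since $\vartheta(4d)\le4\vartheta(d)$,
$$Z(\varphi)\le\frac{v(\varphi)}{12}+R,\qquad\text{where }\ R=192\big(1100\,\vartheta(d)+\zeta\big).$$
By Lemma 1,
$$T(f,g)\le\frac{19}6h^2(s,f)-\frac16h^2(s,g)+R\qquad\text{for all }g\in S.\tag{10}$$
In particular, $\gamma(f)\le\frac{19}6h^2(s,f)+R$. Taking $g=\hat s$ in (10) and using the antisymmetry of $T$, we find
$$\frac16h^2(s,\hat s)-\frac{19}6h^2(s,f)-R\le T(\hat s,f)\le\gamma(\hat s)\le\gamma(f)+\frac1n\le\frac{19}6h^2(s,f)+R+\frac1n .$$
Therefore
$$h^2(s,\hat s)\le38h^2(s,f)+12R+6/n.\tag{11}$$
This holds simultaneously for all $f\in\bar S$, and $1/n\le\vartheta(d)$, so (3) follows. Inequality (4) follows from (3) and (1). Inequality (5) follows from (3) and
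$$\mathbb E[\zeta]\le\int_0^\infty e^{-n\xi}\,d\xi=\frac1n\le\vartheta(d).\qquad\square$$

**4.6. Proof of Corollary 1.** For $f,g\in\mathcal P_{\ell,0}$, the function $\psi(g/f)$ is a step function with at most $4\ell$ breakpoints. By the last assertion of Theorem 1, inequalities (10) and (11) hold for all $f\in\mathcal P_{\ell,0}$ with
$$R=192\Big(1100\,\frac\ell n\log_+\Big(\frac n\ell\Big)+\zeta\Big).$$
Take the infimum over $f$ in (11), and then outer expectations. □
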